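# SHORTEST AUGMENTING PATHS IN PLANAR NETWORKS WITH RANDOM CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for the maximum flow algorithms of Edmonds–Karp and Dinic on a fixed graph with independent, identically distributed capacities. We construct directed planar graphs with at most $n$ vertices, with the source and the terminal on one face, for which the following holds with probability tending to one. If the capacities are uniform on $[1,1+\varepsilon]$, for any $0<\varepsilon\le1$, then every choice of shortest augmenting paths takes $\Omega(n)$ phases and $\Omega(n^2)$ augmentations, along paths of $\Omega(n)$ edges. All three bounds match the worst case. For capacities uniform on $[0,1]$ the bounds hold with $n/\log n$ in place of $n$. Corresponding bounds hold for random integer capacities from a sufficiently large polynomial range.

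## 1. Introduction.

**1.1. Basics.** A *network* is a simple directed graph with a source $s$, a terminal $t$ and a capacity $c(e)\ge0$ on each edge. It is *$(s,t)$ planar* if it can be drawn in the plane with $s$ and $t$ on one face. Given a flow $f$, a *residual path* may traverse an edge $e$ forward if $f(e)<c(e)$, and backward if $f(e)>0$.

A *step* chooses a residual $(s,t)$-path with the fewest edges and sends a positive amount of flow along it, at most its residual capacity. An *execution* is a finite sequence of steps leading from the zero flow to a maximum flow. A *phase* is a maximal sequence of consecutive steps whose paths have the same length.

Ties may be broken in any way, with full knowledge of the capacities, and a step need not saturate its path. Thus the algorithms of Edmonds and Karp [5] and Dinic [4] produce executions. So do the faster implementations of Dinic's method [12], [15], once each blocking flow is decomposed into paths.

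**1.2. Results.** On a planar network with $n$ vertices, the algorithms of [4] and [5] take $O(n)$ phases, $O(n^2)$ steps and $O(n^3)$ time. Itai and Shiloach [10] solved the $(s,t)$ planar case in $O(n\log n)$ time. Linear time was reached later [8], [9], and $O(n\log n)$ time is known for all directed planar networks [2].

Itai and Shiloach also tested their algorithm on several $(s,t)$ planar graphs with random capacities [10, §5]. Its advantage over Dinic's algorithm disappeared, partly because Dinic's algorithm used far fewer paths than its bound allows. This raises the question of whether random capacities improve that bound on every $(s,t)$ planar graph.

There are reasons to expect that they do. The worst-case networks of Zadeh [16] and Galil [7] use carefully matched capacities of very different sizes. If all capacities are equal, Dinic's algorithm takes $O(\sqrt n)$ phases, $O(n)$ steps and $O(n^{3/2})$ time on every planar graph [6]. Several models of random networks admit fast flow algorithms [11], [13], and random perturbation of the costs makes the successive shortest path algorithm for minimum cost flow polynomial in expectation [3]. We know of no earlier superlinear lower bound on the number of steps for sparse graphs, planar or not, with independent and identically distributed capacities.

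We show that the answer is negative.

**THEOREM 1.1.** *Let the capacities be independent and uniform on $[\alpha,\beta]$, where $0\le\alpha<\beta$.*

i) *For every $0<\gamma<1$ there is a sequence of $(s,t)$ planar graphs with at most $n$ vertices which has the following property whenever $\alpha\ge\gamma\beta$. With probability $1-o(1)$, every execution has $\Omega(n)$ phases and $\Omega(n^2)$ steps, and each step uses a path of $\Omega(n)$ edges.*

ii) *There is a sequence of such graphs for which the same holds for all $\alpha,\beta$, with $n/\log n$ in place of $n$ in the three bounds.*

iii) *Both statements remain true if, after the capacities are drawn, an adversary moves each of them to a nonnegative value at distance at most $(\beta-\alpha)n^{-15}$.*

*The graphs, the constants and the $o(1)$ term may depend on $\gamma$, but do not otherwise depend on $\alpha$ and $\beta$.*

By i), arbitrarily small random noise added to unit capacities can raise the running time of Dinic's original algorithm from $O(n^{3/2})$ to $\Theta(n^3)$. Any implementation which builds a layered network in each phase takes $\Omega(n^2)$ time. By iii), if $U\ge n^{15}$, then i) applies to uniform integers in $\{U+1,\dots,2U\}$ and ii) applies to uniform integers in $\{1,\dots,U\}$.

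Section 2 describes a network, the *ladder*, through which flow will be sent alternately downward and upward. Section 3 adds four *clocks* which force this alternation. Under it, the ladder first runs Euclid's algorithm on two random numbers and obtains a tiny positive amount of flow. It then makes many copies of that amount, and each copy costs a step after every change of direction. Section 4 shows that random capacities meet the requirements of the construction. One probabilistic lemma is proved in the Appendix.

Two ideas are borrowed. Sending flow back and forth across many small edges is the principle of [16] and [7]. Backman and Huynh [1] simulate Euclid's algorithm by augmenting paths (see also [17]). Their paths are freely chosen, whereas ours must be forced by their lengths.

**1.3. Schemes.** A *link of width $b$* consists of $b$ directed paths of two edges each, which share only their first and last vertices. Its capacity is the sum, over these paths, of the smaller of the two edge capacities.

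A *scheme* is a plane directed multigraph whose edges have positive integer lengths. It stands for the simple plane graph obtained by replacing each edge of length $\ell$ by $\ell$ links in series. The capacity of an edge of the scheme is the least capacity of its links.

A simple residual $(s,t)$-path which enters such a series passes through all of it. It can do so forward exactly when the flow in the series is below its capacity, and backward exactly when that flow is positive. Hence a step in the graph is a step along a shortest residual path of the scheme, with lengths counted. We therefore work with schemes until §4.

A few specified edges will be called *narrow*. All others are *wide*, and will not become saturated during the part of the execution that we examine.

## 2. The ladder.

**2.1. Construction.** The ladder depends on positive integers $M$, $T$ and $k$, with $T$ even. Its vertices are integer points of height between 0 and 12, and its edges are straight segments. The vertical edges are called *cells*. All other edges point to the right.

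Each edge has a *penalty*, which is 0 unless it is shown in brackets. The length of an edge from $(x,h)$ to $(x',h')$ is
$$2|x'-x|+2|h'-h|+\text{penalty}.$$

*Rails.* The lines of height 0 and 12 are directed paths from abscissa $-3M-2$ to abscissa $5T+5+k$. They have a vertex wherever another edge touches them. They are joined by two *overflow edges*,
$$(-3M-2,12)\to(-3M-1,0)\ [3],\qquad(-3M-1,0)\to(-3M,12)\ [3].$$

*Blocks.* There are blocks $j=0,\dots,T$, with the following vertices.

| vertex | $z_j$ | $z_j'$ | $p_j$ | $p_j'$ | $v_j$ | $q_j$ | $q_j'$ | $o_j$ |
|---|---|---|---|---|---|---|---|---|
| abscissa minus $5j$ | 0 | 0 | 1 | 1 | 2 | 3 | 3 | 4 |
| height, $j$ even | 2 | 0 | 7 | 6 | 5 | 4 | 3 | 0 |
| height, $j$ odd | 10 | 12 | 5 | 6 | 7 | 8 | 9 | 12 |

There is one exception: $z_0'=(1,0)$. The table also defines $z_{T+1}$ and $z'_{T+1}$. Block $j$ contains the directed path
$$W_j=(p_j,p_j',v_j,q_j,q_j',o_j)$$
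and the edges
$$z_j\to z_j',\quad z_j\to p_j',\quad z_j\to q_j'\ [1],\quad z_j\to v_j\ [2],\quad p_j\to z_{j+1},\quad v_j\to z_{j+1}.$$
If $j<T$ it also contains $q_j\to p_{j+1}$. Its cells are $P_j=(p_j\to p_j')$, $Q_j=(q_j\to q_j')$ and, for $j\ge1$, $Z_j=(z_j\to z_j')$.

*Starter.* Let
$$g_0=(-3M,12),\quad g_1=(-2M,10),\quad g_2=(-M,9),\quad y=(-M,1),\quad y'=(-M,0).$$
The only narrow edges of the ladder are
$$e_1=(g_0\to g_1),\qquad e_2=(g_1\to g_2),\qquad e_3=(g_2\to z_0).$$
We also add $g_2\to p_0\ [1]$, $g_1\to y\ [2]$, $y\to z_0$ and the cell $Z_0=(y\to y')$.

*Conveyor.* For $0\le i\le k$, let $u_i$ have abscissa $5T+5+i$, and height 10 if $i$ is even and 2 if $i$ is odd. The cell $U_i=(u_i\to u_i')$ joins it to the nearer rail. Thus $u_0=z_{T+1}$, and we also write $Z_{T+1}$ for $U_0$. Let $d=(5T+5,8)$. We add the cell $U_*=(u_0\to d)$ and the edges
$$o_T\to d,\qquad d\to u_1,\qquad u_i\to u_{i+1}\quad(1\le i<k).$$

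These segments meet only at common ends. To check this it suffices to draw the starter, two consecutive blocks and the beginning of the conveyor, since the rest is obtained by translation and reflection.

**2.2. Shortest paths in the ladder.** A *route* is a path from one rail to the other whose height is strictly monotone, and which traverses no edge backward except possibly cells. It is *open* if it is a residual path. When no wide edge is saturated, a route is limited only by the narrow edges on it and by the flow in the cells that it traverses backward.

A route must begin with an overflow edge, with $e_1$, with $o_T\to d$, or backward along a cell which ends on a rail. Following the monotone continuations in each case gives the complete list below. Here $0\le j\le T$, and for $j=0$ the initial vertices $z_0',z_0$ of the three block routes are replaced by $y',y,z_0$.

| route | penalty | limited by | adds flow to the cells |
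|---|---|---|---|
| either overflow edge | 3 | none | none |
| $g_0,g_1,g_2,z_0,z_0'$ | 0 | $e_1,e_2,e_3$ | none |
| $g_0,g_1,g_2,W_0$ | 1 | $e_1,e_2$ | $P_0,Q_0$ |
| $g_0,g_1,y,y'$ | 2 | $e_1$ | $Z_0$ |
| $z_j',z_j,p_j',p_j,z_{j+1},z_{j+1}'$ | 0 | $Z_j,P_j$ | $Z_{j+1}$ |
| $z_j',z_j,q_j',q_j,W_{j+1}$ $(j<T)$ | 1 | $Z_j,Q_j$ | $P_{j+1},Q_{j+1}$ |
| $z_j',z_j,v_j,z_{j+1},z_{j+1}'$ | 2 | $Z_j$ | $Z_{j+1}$ |
| $u_0',u_0,d,u_1,u_1'$ | 0 | $U_0$ | $U_*,U_1$ |
| $o_T,d,u_0,u_0'$ | 0 | $U_*$ | $U_0$ |
| $u_i',u_i,u_{i+1},u_{i+1}'$ $(1\le i<k)$ | 0 | $U_i$ | $U_{i+1}$ |

The routes through $e_1$ descend, as do those limited by $Z_j$ with $j$ odd or by $U_i$ with $i$ even. The other routes of penalty less than 3 ascend.

Let $\Lambda$ be the length of a rail.

**LEMMA 2.1.** *Suppose that no wide edge is saturated. Consider a shortest residual path in the ladder from the left end of a rail to the right end of a rail.*

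i) *If both ends are on the same rail, the path is that rail.*

ii) *Otherwise it consists of a piece of the first rail, an open route of least penalty in the required direction, and a piece of the second rail.*

*In both cases its length is between $\Lambda$ and $\Lambda+27$.*

*Proof.* The length of a path is twice the horizontal and vertical distance that it travels, plus its penalties. Only rail edges are horizontal, so i) follows.

In case ii) every path has length at least $\Lambda+24$, and an overflow edge provides one of length $\Lambda+27$. A move to the left, or in the wrong vertical direction, covers at least one unit and must be compensated. It therefore makes the length at least $\Lambda+28$. Hence a shortest path makes no such move, and its part between the rails is a route. Conversely, every open route in the required direction extends along the rails to a path of length $\Lambda+24$ plus its penalty. Q.E.D.

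## 3. Forcing a long execution.

**3.1. The clocks.** A *switch* is a pair of parallel edges, a narrow one of length 1 and a wide one of length 61. Its *threshold* is the capacity of the narrow edge. A *clock* is a series of switches. We attach four clocks, each with the same number of switches:

- $A$ leads from $s$ to the left end of the upper rail.
- $B$ leads from $s$ to the left end of the lower rail.
- $A'$ leads from the right end of the lower rail to $t$.
- $B'$ leads from the right end of the upper rail to $t$.

Each of $B$ and $B'$ has an additional wide edge of length 30 in series. This completes the scheme. It is plane, with $s$ and $t$ on the exterior face.

Let $a_1\le a_2\le\cdots$ and $b_1\le b_2\le\cdots$ be the thresholds of $A$ and $B$. The *$s$-ticks* are the numbers
$$a_1,\quad a_1+b_1,\quad a_2+b_1,\quad a_2+b_2,\quad a_3+b_2,\ \dots\tag{3.1}$$
The *$t$-ticks* are formed in the same way from $A'$ and $B'$. Throughout this section we assume:

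(*) The thresholds are positive and distinct, the ticks are distinct, and every wide edge has capacity more than twice the largest threshold.

We refer to the value of the current flow as the *time*. The flow in an edge never exceeds the time. Hence no wide edge is saturated up to the last tick. As there is an $(s,t)$-path of wide edges, every execution reaches that tick.

**LEMMA 3.1.** *Up to the last tick, no step passes over a tick. The steps use $A$ and $B$ alternately, starting with $A$ and changing exactly at the $s$-ticks. The same holds for $A'$, $B'$ and the $t$-ticks. Every tick ends a phase.*

*Proof.* A simple residual $(s,t)$-path runs forward through $A$ or $B$, then through the ladder, then forward through $A'$ or $B'$. A shortest one uses every unsaturated narrow edge of its two clocks. So the flow in a clock cannot pass over a threshold in one step, and the length of the clock grows by 60 whenever a threshold is reached.

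Initially $A$ is shorter than $B$ by 30. By Lemma 2.1, using the longer clock saves at most 27 in the ladder. Hence $A$ is used until its flow is $a_1$. Then $B$ is shorter by 30 and is used until its flow is $b_1$, and so on. The same argument applies at $t$.

At each tick, the total length of the two clocks in use grows by 30, and the length in the ladder falls by at most 27. So the tick ends a phase. Q.E.D.

The ticks divide time into intervals. An interval is *descending* if $A$ and $A'$ are used in it, *ascending* if $B$ and $B'$ are used, and *level* otherwise. In a level interval the flow follows a rail, and the rest of the ladder is unchanged.

A *round* begins at time 0, and at the start of each non-level interval whose direction differs from that of the preceding non-level interval. Thus odd rounds descend and even rounds ascend. The *volume* of a round is the total length of its non-level intervals. By Lemma 2.1, this amount is sent along routes in the direction of the round, always along an open one of least penalty.

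**3.2. The behavior of the ladder.** Define
$$S_0=c(e_1)-c(e_2),\qquad R_0=c(e_2)-c(e_3),$$
$$S_{j+1}=\max(R_j,\,S_j-R_j),\qquad R_{j+1}=\min(R_j,\,S_j-R_j).$$
If $0<R_0\le S_0$, then $0\le R_j\le S_j$ and $S_j/2\le S_{j+1}\le S_j$ for all $j$. In particular $S_T>0$.

**LEMMA 3.2.** *Let $0<R_0\le S_0$, and suppose that the first $T+2+k$ rounds end at ticks. Suppose that the volume is at least $c(e_1)$ in round 1, at least $S_0$ in each of rounds $2,\dots,T+2$, and at least $kS_T$ in each of the next $k$ rounds. Then every execution has at least $k^2/4$ steps.*

*Proof.* We use the table of routes. A descending route adds flow only to cells which point down, and is limited only by narrow edges and by cells which point up. Hence no descending route becomes open during a descending round. The same holds for ascending rounds.

*Round 1.* The routes through $e_1$ of penalties 0, 1 and 2 carry $c(e_3)$, $R_0$ and $S_0$, in this order. The remaining volume takes an overflow edge. Afterwards $Z_0$ holds $S_0$, and each of $P_0,Q_0$ holds $R_0$. The edge $e_1$ is saturated, and it stays so because no route traverses it backward.

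*Rounds $2,\dots,T+2$.* We claim that at the start of round $j+2$, for $0\le j\le T$:

- $Z_j$ holds $S_j$, and each of $P_j,Q_j$ holds $R_j$;
- all other cells are empty, except possibly $P_i,Q_i$ with $i<j$.

This is true for $j=0$. If it is true for $j$, then every open route other than an overflow edge is limited by $Z_j$, and these routes have the direction of round $j+2$.

Let $j<T$. The route of penalty 0 carries $R_j$. The route of penalty 1 then carries $\min(S_j-R_j,R_j)=R_{j+1}$. The route of penalty 2 carries whatever is left in $Z_j$. The volume suffices for this, since $S_j\le S_0$. So $Z_j$ is emptied, each of $P_{j+1},Q_{j+1}$ receives $R_{j+1}$, and $Z_{j+1}$ receives $S_j-R_{j+1}=S_{j+1}$. This proves the claim.

For $j=T$ there is no route of penalty 1. Hence round $T+2$ moves the whole amount $\delta=S_T$ to $U_0$. From then on $Z_0,\dots,Z_T$ stay empty.

*Round $T+2+i$, for $1\le i\le k$.* We claim that at its start the nonempty cells of the conveyor are
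$$U_0,U_2,\dots,U_{i-1}\quad(i\text{ odd}),\qquad\qquad U_*,U_1,U_3,\dots,U_{i-1}\quad(i\text{ even}),$$
and that each holds $\delta$. This is true for $i=1$. Each listed cell limits exactly one route, which has penalty 0 and the direction of the round. There are at most $i$ listed cells, so the volume suffices to empty all of them. The last three rows of the table then give the claim for $i+1$.

A step uses at most one route, and $\delta>0$. So round $T+2+i$ has at least $i/2$ steps. Summing over $i$ proves the lemma. Q.E.D.

**3.3. The size of the copied amount.** The last $k$ rounds will have small volumes, so $S_T$ must be very small. This is the case when $R_0/S_0$ is not too close to a fraction with a small denominator.

**LEMMA 3.3.** *Let $0<R_0\le S_0$, $\eta>0$ and $H\ge1$. Suppose that*
$$|\nu R_0-\mu S_0|\ge\eta/\nu\qquad\text{for all integers }1\le\nu\le H,\ 0\le\mu\le\nu.\tag{3.2}$$
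*If $(1+\eta/S_0)^T\ge H$, then $S_T\le S_0/H$.*

*Proof.* Passing from $j$ to $j+1$ replaces the larger member of the pair $\{R_j,S_j-R_j\}$ by the difference of the two members. Hence the members can always be written as
$$\sigma=\nu R_0-\mu S_0,\qquad\sigma'=\mu'S_0-\nu'R_0,$$
with integers $\nu,\nu'\ge1$, $0\le\mu\le\nu$, $0\le\mu'\le\nu'$ and $\mu'\nu-\mu\nu'=1$. Indeed, initially $(\mu,\nu)=(0,1)$ and $(\mu',\nu')=(1,1)$, and each subtraction adds one of these vectors to the other. It follows that $\nu'\sigma+\nu\sigma'=S_0$.

Suppose that $S_T>S_0/H$, and let $j<T$. The larger member of the $j$th pair is $S_{j+1}>S_0/H$. If this member is $\sigma'$, then $\nu\le S_0/\sigma'<H$, and (3.2) gives $\sigma\ge\eta/\nu\ge\eta\sigma'/S_0$. The other case is symmetric. In both cases
$$S_j=\sigma+\sigma'\ge(1+\eta/S_0)\,S_{j+1}.$$
Therefore $S_0\ge HS_T>S_0$, a contradiction. Q.E.D.

## 4. Random capacities.

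**4.1. The parameters.** Scaling all capacities does not affect the number of steps, so we assume $\beta-\alpha=1$. Let $r$ be a large integer, and put
$$L=\lceil\log_2r\rceil,\quad T=2L^7,\quad N=L^8,\quad D=L^{42},\quad M=DL^2,\quad k=\lfloor\kappa r\rfloor,$$
where $\kappa=37^{-3}/4$. For part i) of the theorem let $w=1$. For part ii) let $w=L$ and $\gamma=1/6$. In both cases let $\lambda=\lceil3/\gamma\rceil$. The widths are as follows.

- Each clock has $N$ *slow* switches, whose narrow links have width $\lambda w$, and $r$ *fast* switches, whose narrow links have width $\lambda^2w$.
- The edge $e_i$ contains $DL^{i-1}$ links of width 1, for $i=1,2,3$. This is possible since its length exceeds $M$.
- Every other link has width $\lambda^3w$.

Since $M$, $T$ and $N$ are $o(r)$, there are $O(r)$ links and $O(\lambda^3wr)$ vertices. We take the largest $r$ for which there are at most $n$ vertices. Then $r=\Theta(n)$ in case i), and $r=\Theta(n/\log n)$ in case ii).

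The smaller of two capacities has density $2(\beta-x)$ on $[\alpha,\beta]$. This density is log-concave, and a convolution of log-concave densities is log-concave [14]. Hence every threshold has a log-concave density, which is bounded by 2. Different thresholds are independent.

Call three consecutive ticks a *turn* if their types are $s,t,s$. The four intervals around a turn use all four combinations of clocks. So they include a descending and an ascending interval, and a new round begins at one of the three ticks. The following lemma is proved in the Appendix.

**LEMMA 4.1.** *Let each of four clocks have $J$ thresholds, all drawn independently from one log-concave density on the positive reals. With probability tending to 1 as $J\to\infty$, uniformly in the density, there are at least $\kappa J$ disjoint turns which come after the second tick of each type.*

**4.2. Proof of Theorem 1.1.** We first show that each of four events has probability $1-o(1)$.

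(a) *Every link of width $b\ge\lambda w$ has capacity between $\gamma\beta b$ and $\beta b$.*

In case i) this is certain. In case ii), the capacity divided by $\beta$ is a sum of $b$ independent variables in $[0,1]$, each of mean at least $1/3$. By Hoeffding's inequality, a link fails with probability at most $e^{-b/18}\le e^{-L}=o(1/r)$.

Under (a), the slow thresholds lie in $[3\beta w,\lambda\beta w]$ and the fast ones in $[3\lambda\beta w,\lambda^2\beta w]$. Links of width $\lambda^3w$ have capacity at least $3\lambda^2\beta w$.

(b) *Every sum of one to four different thresholds, with signs $\pm1$, has absolute value at least $2r^{-5}$. If all its terms are slow, it has absolute value at least $2N^{-5}$.*

There are $O(r^4)$ such sums, of which $O(N^4)$ have only slow terms. Each has density at most 2. The probability of failure is therefore $O(1/r+1/N)$.

(c) *The conclusion of Lemma 4.1 holds for the slow thresholds alone, and for the fast thresholds alone.*

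This follows from two applications of that lemma.

(d) *We have $0<R_0<S_0\le L/D$. With $H=r^7$ and $\eta=1/(DL^4)$, condition (3.2) holds with $2\eta$ in place of $\eta$.*

Under (a), $c(e_i)=\alpha+\xi_i$, where $\xi_i$ is the minimum of the $2DL^{i-1}$ uniform variables on $[0,1]$ belonging to its links of width 1. So it suffices to check (d) for the numbers $S_0=\xi_1-\xi_2$ and $R_0=\xi_2-\xi_3$.

The $\xi_i$ are independent. The density of $\xi_i$ is at most $2DL^{i-1}$, and its mean is at most the reciprocal of this number. Hence
$$\Pr(\xi_1>L/D)\le e^{-2L},\qquad\Pr(\xi_i<3\xi_{i+1})\le3/L\quad(i=1,2).$$
This gives the first assertion of (d).

Now fix $\xi_1,\xi_2,\mu$ and $\nu$. The inequality $|\nu R_0-\mu S_0|<2\eta/\nu$ confines $\xi_3$ to an interval of length $4\eta/\nu^2$. Its probability is thus at most $8/(L^2\nu^2)$. The sum over $0\le\mu\le\nu$ and $1\le\nu\le H$ is $O(L^{-2}\log H)=O(1/L)$. This gives the second assertion.

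*The perturbation.* Assume (a)–(d), and let the adversary change each capacity by at most $n^{-15}\le r^{-15}$. A link of width $b$ changes by at most $br^{-15}$, and $b=O(L)$. For large $r$ the following statements hold after the change.

By (a), every slow threshold exceeds $c(e_1)$. Every fast threshold exceeds twice every slow one, and the capacity of every wide edge exceeds twice every threshold.

No sum in (b) changes sign or loses half of its absolute value. The difference of two thresholds, or of two ticks, is such a sum. So the order of the thresholds and of the ticks is unchanged, and (*) holds. Any two ticks are at least $r^{-5}$ apart. Any two *slow ticks*, meaning ticks formed from slow thresholds only, are at least $N^{-5}$ apart.

For $\mu\le\nu\le H$, the number $\nu R_0-\mu S_0$ changes by at most $4\nu r^{-15}\le\eta/\nu$. So it keeps its sign, and (3.2) holds. In particular $0<R_0<S_0\le2L/D$. It follows that
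$$(1+\eta/S_0)^T\ge\Bigl(1+\frac1{2L^5}\Bigr)^{2L^7}\ge2^{L^2}\ge H,$$
and Lemma 3.3 gives $S_T\le r^{-7}$.

*The rounds.* The slow ticks precede all other ticks. By (c) they contain at least $\kappa N\ge T+2$ disjoint turns. Hence rounds $2,\dots,T+2$ begin and end at slow ticks.

The remaining ticks are those formed from the fast thresholds alone, with one change: by (3.1), the first tick of each type is increased by a slow threshold. It still precedes the second tick of its type, so the turns given by (c) are unaffected. They supply at least $k$ further rounds. Thus the first $T+2+k$ rounds end at ticks.

The volume of a round is at least the length of its first interval. For round 1 this length is a slow threshold, and so exceeds $c(e_1)$. For rounds $2,\dots,T+2$ it is at least
$$N^{-5}=L^{-40}\ge2L/D\ge S_0.$$
For the next $k$ rounds it is at least $r^{-5}\ge kS_T$.

Lemma 3.2 now shows that every execution has at least $k^2/4=\Omega(r^2)$ steps. By Lemma 3.1 it has at least $r$ phases. Each of its paths passes through a clock, and so has at least $r$ edges. The values of $r$ from §4.1 give the theorem. Q.E.D.

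## 5. Conclusions.

For capacities uniform on $[1,2]$, the bounds of $O(n)$ phases, $O(n^2)$ steps and $O(n^3)$ time for the algorithms of [4] and [5] cannot be improved on directed $(s,t)$ planar graphs, whatever rule breaks the ties.

The experiments of [10] included a third method, the straightforward implementation of the uppermost path algorithm, which was the fastest on random data. It too attains its worst case on the graphs of Theorem 1.1 i). Draw the narrow edge of each switch above the wide one. Until a wide edge is saturated, the uppermost path follows $A$, the upper rail and $B'$, and it uses every unsaturated narrow edge of $A$. The thresholds are distinct, so at least $r$ paths of at least $r$ edges are traced. Thus, on one graph with random capacities, Dinic's algorithm takes $\Theta(n^3)$ time, this method takes $\Theta(n^2)$, and the algorithm of Itai and Shiloach takes $O(n\log n)$.

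These results are asymptotic. Our constants are very large, and we claim nothing about networks of the sizes used in experiments. We do not know whether the logarithmic loss for capacities uniform on $[0,1]$ is necessary. It arises from making $\Theta(r)$ links reliably wide. The undirected case also remains open, because a cell depends on its edge being directed.

## Appendix. A proof of Lemma 4.1.

Let $\rho$ be the density and $\Phi$ its distribution function. The function $\rho\circ\Phi^{-1}$ is concave on $(0,1)$, since its derivative $(\log\rho)'\circ\Phi^{-1}$ is nonincreasing. It is also nonnegative. Hence its values on $[1/4,3/4]$ differ by a factor of at most 3.

Let the time $F$ increase continuously. The *load* of a clock is the flow through it. At any time one clock at $s$ and one at $t$ are in use, and their loads grow at unit speed.

Condition on the history up to time $F$, and consider a clock with load $x$ and $J'$ thresholds not yet reached. These thresholds are independent of each other and of the other clocks, with density $\rho$ conditioned to exceed $x$. If the clock is in use, it therefore ticks at rate
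$$\frac{J'\rho(x)}{1-\Phi(x)}.$$

Call a time *regular* if all four clocks have $J'\ge J/4$ and $1/4\le\Phi(x)\le3/4$. At a regular time, the rates of the two clocks in use differ by a factor of at most $4\cdot3\cdot3=36$. So each is at most $36/37$ of the total rate. Consequently, given any history and either type of tick, with probability at least $1/37$ the next tick has that type or an irregular time comes first.

Define $F_0$ by $\Phi(F_0/2)=0.3$, and group the ticks after $F_0$ into consecutive triples. Call a triple *successful* if it is a turn, or if an irregular time occurs at or after $F_0$ and before the triple is completed. (The second case includes running out of ticks.) Given the preceding history, each triple is successful with probability at least $37^{-3}$. The number of successes among the first $\lfloor J/3\rfloor$ triples thus dominates a binomial variable with these parameters. It is at least $\kappa J$ with probability $1-o(1)$.

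It remains to exclude irregular times. The images of the thresholds under $\Phi$ are uniform on $[0,1]$. By the Glivenko–Cantelli theorem, the following holds with probability $1-o(1)$, independently of $\rho$: for each clock and each $x$, the fraction of its thresholds not exceeding $x$ is within $0.01$ of $\Phi(x)$. Assume this.

At any time, the numbers of thresholds reached in $A$ and in $B$ differ by at most one. For $J\ge100$, the values of $\Phi$ at their loads therefore differ by at most $0.03$. The two loads sum to $F$, so $F/2$ lies between them. The same holds for $A'$ and $B'$. Hence, for each clock, $\Phi(x)$ is within $0.03$ of $\Phi(F/2)$, and the fraction of thresholds reached is within $0.04$ of $\Phi(F/2)$.

It follows that all times with $0.3\le\Phi(F/2)\le0.7$ are regular. Each clock reaches at least $0.26J$ thresholds by the start of this period, and at least $0.32J$ during it. So the period comes after the second tick of each type, and it contains the first $\lfloor J/3\rfloor$ triples. Every successful triple among them is therefore a turn. Q.E.D.

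## REFERENCES

[1] S. BACKMAN AND T. HUYNH, *Transfinite Ford–Fulkerson on a finite network*, Computability, 7 (2018); arXiv:1504.04363.

[2] G. BORRADAILE AND P. KLEIN, *An O(n log n) algorithm for maximum st-flow in a directed planar graph*, J. ACM, 56 (2009).

[3] T. BRUNSCH, K. CORNELISSEN, B. MANTHEY, H. RÖGLIN AND C. RÖSNER, *Smoothed analysis of the successive shortest path algorithm*, SIAM J. Comput., 44 (2015).

[4] E. A. DINIC, *Algorithm for solution of a problem of maximum flow in a network with power estimation*, Soviet Math. Dokl., 11 (1970).

[5] J. EDMONDS AND R. M. KARP, *Theoretical improvements in algorithmic efficiency for network flow problems*, J. ACM, 19 (1972).

[6] S. EVEN AND R. E. TARJAN, *Network flow and testing graph connectivity*, SIAM J. Comput., 4 (1975).

[7] Z. GALIL, *On the theoretical efficiency of various network flow algorithms*, Theoret. Comput. Sci., 14 (1981).

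[8] R. HASSIN, *Maximum flow in (s,t) planar networks*, Inform. Process. Lett., 13 (1981).

[9] M. R. HENZINGER, P. KLEIN, S. RAO AND S. SUBRAMANIAN, *Faster shortest-path algorithms for planar graphs*, J. Comput. System Sci., 55 (1997).

[10] A. ITAI AND Y. SHILOACH, *Maximum flow in planar networks*, SIAM J. Comput., 8 (1979).

[11] R. M. KARP, R. MOTWANI AND N. NISAN, *Probabilistic analysis of network flow algorithms*, Math. Oper. Res., 18 (1993).

[12] A. V. KARZANOV, *Determining the maximal flow in a network by the method of preflows*, Soviet Math. Dokl., 15 (1974).

[13] R. MOTWANI, *Average-case analysis of algorithms for matchings and related problems*, J. ACM, 41 (1994).

[14] A. PRÉKOPA, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973).

[15] D. D. SLEATOR AND R. E. TARJAN, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983).

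[16] N. ZADEH, *Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows*, J. ACM, 19 (1972).

[17] U. ZWICK, *The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate*, Theoret. Comput. Sci., 148 (1995).
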